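# A Short Proof of the Primal Parameterization of Data-Consistent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a simpler proof of a theorem of Brändle and Allgöwer. For a quadratic noise bound, a regressor of full row rank and a Slater condition, the theorem describes all parameter matrices consistent with noisy data by one quadratic matrix inequality in the primal space. We obtain each of the two set inclusions from a one-line calculation, without a block congruence or the Schur complement lemma. Under the same assumptions, these two lines show that the right-inverse parameterization becomes exact after tightening the noise bound. They also show that the Slater condition can be dropped if one linear matrix equation is added to the description.

## I. INTRODUCTION

A finite set of noisy measurements can usually be explained by many systems. Direct data-driven control therefore seeks guarantees for all of them at once. To obtain such guarantees from robust control, one needs to describe the set of consistent systems in a suitable form, typically by a quadratic matrix inequality (QMI).

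One line of work multiplies the data equation by a right inverse of the regressor [2], [3]. This gives a description in the primal space, i.e., in the parameter matrix itself, but in general only of a superset. The data-informativity framework [4], [5] is exact, but works in the dual space, i.e., with the transposed parameter matrix. Passing between the two spaces by dualization requires the matrices defining the QMIs to be invertible.

Brändle and Allgöwer [1, Theorem 1] found an exact primal QMI for an arbitrary symmetric noise multiplier, assuming full row rank of the regressor and a Slater condition. They apply it to estimator synthesis in [1] and [6]. To our knowledge, theirs is the only proof in this generality. It transforms the noise bound by a congruence into a $2\times2$ block inequality, invokes the Schur complement lemma, and regroups the result.

In this work, we prove the same theorem directly from two immediate properties of the multiplier in its statement: it lies below the noise multiplier, and it annihilates the part of the data that no parameter can change. The proof uses no auxiliary lemma. These properties are classical, since the multiplier is a *shorted operator* in the sense of Krein [8] and Anderson and Trapp [9]; see [10], [11] for the indefinite case and [12] for the link to oblique projections. Our contribution is to base the proof on them. We then reuse the proof to compare the theorem with the right-inverse approach and to treat data without a Slater point.

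## II. NOTATION

All matrices are real, and $I$ is an identity matrix of suitable size. For symmetric matrices, $P\succ0$ means positive definite, and $P\succeq Q$ or $Q\preceq P$ means that $P-Q$ is positive semidefinite. We write $\operatorname{im}A$ for the column space of $A$, $A^\dagger$ for its Moore–Penrose inverse, and $\operatorname{diag}(\cdot)$ for a block diagonal matrix. Blocks without rows or columns are allowed, and products through such blocks are zero.

## III. DATA-DRIVEN SYSTEM PARAMETRIZATION

We adopt the setting of [1]. The data $X\in\mathbb R^{n\times N}$ and $Y\in\mathbb R^{p\times N}$ satisfy

$$Y=\Theta_{\mathrm{tr}}X+W, \tag{1}$$

where the parameter matrix $\Theta_{\mathrm{tr}}\in\mathbb R^{p\times n}$ and the noise $W$ are unknown. The noise lies in

$$\mathcal W:=\left\{W\in\mathbb R^{p\times N}\;\middle|\;\begin{bmatrix}W\\ I\end{bmatrix}^\top\Phi\begin{bmatrix}W\\ I\end{bmatrix}\succeq0\right\}$$

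for a known multiplier $\Phi=\Phi^\top\in\mathbb R^{(p+N)\times(p+N)}$. We impose no invertibility or sign condition on $\Phi$ or its blocks. The set to be described is

$$\Sigma_\Theta:=\{\Theta\in\mathbb R^{p\times n}\mid \exists W\in\mathcal W:\ Y=\Theta X+W\}.$$

**Assumption 1.** For some $\bar\Theta\in\mathbb R^{p\times n}$, the residual $\bar W=Y-\bar\Theta X$ satisfies

$$\begin{bmatrix}\bar W\\ I\end{bmatrix}^\top\Phi\begin{bmatrix}\bar W\\ I\end{bmatrix}\succ0 .$$

This is the Slater condition of [1]. We now state the main theorem.

**Theorem 1** ([1, Theorem 1])**.** Let Assumption 1 hold. Let $\tilde X\in\mathbb R^{(N-n)\times N}$, $\Theta_0\in\mathbb R^{p\times n}$, $\tilde\Theta_0\in\mathbb R^{p\times(N-n)}$, $G\in\mathbb R^{N\times n}$ and $\tilde G\in\mathbb R^{N\times(N-n)}$ satisfy

$$Y=\Theta_0X+\tilde\Theta_0\tilde X, \tag{2}$$

$$I=\begin{bmatrix}X\\ \tilde X\end{bmatrix}\begin{bmatrix}G&\tilde G\end{bmatrix}, \tag{3}$$

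and set

$$V=\begin{bmatrix}\tilde\Theta_0\\ \tilde G\end{bmatrix},\qquad M=V^\top\Phi V .$$

Then $M\succ0$, and $\Sigma_\Theta$ consists exactly of the matrices $\Theta\in\mathbb R^{p\times n}$ with

$$\begin{bmatrix}\Theta-\Theta_0\\ I\end{bmatrix}^\top\begin{bmatrix}-I&0\\0&G\end{bmatrix}^\top\Psi\begin{bmatrix}-I&0\\0&G\end{bmatrix}\begin{bmatrix}\Theta-\Theta_0\\ I\end{bmatrix}\succeq0, \tag{4}$$

where $\Psi=\Phi-\Phi VM^{-1}V^\top\Phi$.

*Proof.* For a given $\Theta$, write

$$Z=\begin{bmatrix}Y-\Theta X\\ I\end{bmatrix},\qquad U=\begin{bmatrix}\Theta_0-\Theta\\ G\end{bmatrix}.$$

Then $\Theta\in\Sigma_\Theta$ means $Z^\top\Phi Z\succeq0$, and (4) means $U^\top\Psi U\succeq0$. The factors in (3) are square, so $I=GX+\tilde G\tilde X$. Together with (2) and (3), this gives

$$Z=UX+V\tilde X,\qquad ZG=U,\qquad Z\tilde G=V. \tag{5}$$

Since $\tilde G$ has full column rank, taking $\Theta=\bar\Theta$ shows $M=\tilde G^\top Z^\top\Phi Z\tilde G\succ0$. Hence the symmetric matrix $\Psi$ satisfies $\Psi\preceq\Phi$ and $\Psi V=0$.

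If $\Theta$ satisfies (4), then $\Theta\in\Sigma_\Theta$, because

$$Z^\top\Phi Z\;\succeq\;Z^\top\Psi Z\;=\;X^\top(U^\top\Psi U)X. \tag{6}$$

Conversely, let $K=G-\tilde GM^{-1}V^\top\Phi U$, so that $ZK=U-VM^{-1}V^\top\Phi U$ and $\Phi ZK=\Psi U$. If $\Theta\in\Sigma_\Theta$, then $\Theta$ satisfies (4), because

$$K^\top(Z^\top\Phi Z)K\;=\;(ZK)^\top\Psi U\;=\;U^\top\Psi U. \tag{7}$$

∎

The hypotheses and the QMI (4) are those of [1]. In particular, $\Phi$ may be singular, and $\Sigma_\Theta$ may be unbounded or nonconvex. Matrices satisfying (2) and (3) exist exactly when $X$ has full row rank: complete $X$ to an invertible matrix, take $[G\ \ \tilde G]$ as its inverse, and set $\Theta_0=YG$ and $\tilde\Theta_0=Y\tilde G$.

The proof works because $\operatorname{im}Z$ contains the same subspace $\operatorname{im}V$ for every $\Theta$. Moving a vector of $\operatorname{im}Z$ along $\operatorname{im}V$ keeps it in $\operatorname{im}Z$ and does not change the value of the quadratic form $\Psi$. The form $\Phi$ is never smaller than this value, which is (6), and it equals this value after a suitable move, which is (7).

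The argument for $M\succ0$ is taken from [1], and the first identity in (5) has a counterpart for regressors of full column rank in [6]. The lines (6) and (7) replace the remaining steps of [1], namely the block congruence, the Schur complement lemma together with its own proof, and the regrouping. No cross terms have to be computed, since each equality in (6) and (7) is either a substitution or an application of $\Psi V=0$.

The proof in [1] is also short on the page, but the lemma it cites carries the whole equivalence. In fact, that lemma is a special case of Theorem 1. To see this, take a symmetric matrix $T=\begin{bmatrix}A&B\\B^\top&C\end{bmatrix}$ with $A\in\mathbb R^{n\times n}$ and $C\succ0$, and choose

$$p=n,\qquad Y=0,\qquad \begin{bmatrix}X\\ \tilde X\end{bmatrix}=I,\qquad \Phi=\operatorname{diag}(I,T).$$

Assumption 1 holds with $\bar\Theta=tI$ for large $t$. At $\Theta=0$, the theorem says that $T\succeq0$ if and only if $A-BC^{-1}B^\top\succeq0$. Any self-contained proof of Theorem 1 therefore also proves this criterion. In the proof above, all of that work is contained in (6) and (7).

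## IV. ANALYSIS

In this section, we draw two further conclusions from (6) and (7). Neither is needed for Theorem 1.

We begin with the right-inverse approach. For a symmetric multiplier $P$ and a matrix $H$ with $XH=I$, define

$$\Sigma_\Theta^{\mathrm S,H}(P):=\left\{(Y-W)H\;\middle|\;W\in\mathbb R^{p\times N},\ \begin{bmatrix}W\\ I\end{bmatrix}^\top P\begin{bmatrix}W\\ I\end{bmatrix}\succeq0\right\}.$$

For $P=\Phi$, this is the superset of $\Sigma_\Theta$ that goes back to [2], [3] and is studied in [1, Section IV]. It is known to become exact if $W$ is restricted to the noise matrices consistent with the data [7, Lemma 2]. Relation (6) shows that it suffices to replace $\Phi$ by $\Psi$, and (7) shows that one may instead intersect over all right inverses.

**Corollary 1.** Under the hypotheses of Theorem 1,

(a) $\Sigma_\Theta=\Sigma_\Theta^{\mathrm S,H}(\Psi)$ for every $H$ with $XH=I$,

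(b) $\Sigma_\Theta=\bigcap_{H:\,XH=I}\Sigma_\Theta^{\mathrm S,H}(\Phi)$.

*Proof.* Note that (6) and (7) hold for every $\Theta$.

$\subseteq$: Let $\Theta\in\Sigma_\Theta$ and $W=Y-\Theta X$. Then $\Theta=(Y-W)H$ for every right inverse $H$. By Theorem 1 and (6), we have $Z^\top\Phi Z\succeq Z^\top\Psi Z\succeq0$, so $W$ is admissible for both multipliers.

$\supseteq$: If $\Theta=(Y-W)H$ and $XH=I$, then $ZH=\begin{bmatrix}W\\ I\end{bmatrix}H$. Hence $\Theta\in\Sigma_\Theta^{\mathrm S,H}(P)$ implies

$$H^\top Z^\top PZH\succeq0. \tag{8}$$

For (a), take $P=\Psi$. The left side of (8) then equals $U^\top\Psi U$ by the equality in (6). For (b), take $P=\Phi$ and $H=K$, which is a right inverse of $X$ by (3). The left side of (8) then equals $U^\top\Psi U$ by (7). In both cases, Theorem 1 gives $\Theta\in\Sigma_\Theta$. ∎

Next, we drop the Slater condition. The result corresponds to Albert's criterion for block matrices with a singular diagonal block [13], but we derive it from the same two lines.

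**Corollary 2.** Suppose (2) and (3) hold and $\Sigma_\Theta\neq\emptyset$, as is the case when (1) holds with $W\in\mathcal W$. Define $U$, $V$ and $M$ as above, and set $\Psi=\Phi-\Phi VM^\dagger V^\top\Phi$. Then

$$\Sigma_\Theta=\{\Theta\in\mathbb R^{p\times n}\mid U^\top\Psi U\succeq0,\ \ V^\top\Psi U=0\}.$$

*Proof.* Applying (5) to any element of $\Sigma_\Theta$ gives $M\succeq0$. Hence $M^\dagger\succeq0$ and $\Psi\preceq\Phi$. With $E=I-M^\dagger M$, we have $ME=0$ and $\Psi V=\Phi VE$, so $V^\top\Psi V=0$.

The derivations of (6) and (7) use $\Psi V=0$ only through $V^\top\Psi V=0$ and $V^\top\Psi U=0$. They therefore remain valid, with $M^\dagger$ in place of $M^{-1}$, for every $\Theta$ with $V^\top\Psi U=0$. For these $\Theta$, membership in $\Sigma_\Theta$ is equivalent to $U^\top\Psi U\succeq0$.

It remains to show that every $\Theta\in\Sigma_\Theta$ satisfies $V^\top\Psi U=0$. The matrix $F=Z^\top\Phi Z$ is positive semidefinite, and $(\tilde GE)^\top F\tilde GE=E^\top ME=0$. Thus $F\tilde GE=0$, and

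$$U^\top\Psi V=U^\top\Phi VE=G^\top F\tilde GE=0 .$$

∎

If $M$ is invertible, then $\Psi V=0$ and the additional equation holds automatically. For data generated by (1) with $W\in\mathcal W$, Assumption 1 can thus be replaced in Theorem 1 by invertibility of $M$, which can be checked directly.

## V. NUMERICAL EXAMPLE

We illustrate the results on the disc-shaped noise set used for visualization in [1]. Let $p=n=1$, $N=2$ and

$$X=\begin{bmatrix}1&0\end{bmatrix},\quad \tilde X=\begin{bmatrix}0&1\end{bmatrix},\quad Y=\begin{bmatrix}0&\tau\end{bmatrix},\quad \Phi=\operatorname{diag}(-1,1,1)$$

with $\tau\in[0,1]$. The set $\mathcal W$ is the unit disc, so a scalar $\theta$ is consistent exactly when $\theta^2+\tau^2\le1$. Here $U=[-\theta\ \ 1\ \ 0]^\top$, $V=[\tau\ \ 0\ \ 1]^\top$ and $M=1-\tau^2$.

For $\tau<1$, Assumption 1 holds with $\bar\Theta=0$, and

$$U^\top\Psi U=1-\frac{\theta^2}{1-\tau^2},\qquad K=\begin{bmatrix}1\\ -\tau\theta/(1-\tau^2)\end{bmatrix}.$$

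Thus (4) gives the correct interval. The fixed right inverse $G=[1\ \ 0]^\top$ with multiplier $\Phi$ gives only $\theta^2\le1$. By (7) and (8), each inconsistent $\theta$ is excluded by its own right inverse $K$.

For $\tau=1$, Assumption 1 fails, and Corollary 2 applies with $M=0$ and $\Psi=\Phi$. The inequality gives $\theta^2\le1$, and the equation $V^\top\Psi U=0$ gives $\theta=0$. Hence the additional equation cannot be omitted.

## VI. CONCLUSION

We proved the primal parameterization of Brändle and Allgöwer under its original hypotheses, using one explicit matrix relation for each inclusion and no auxiliary lemma. Under these hypotheses, the same relations give two ways to make the right-inverse parameterization exact. Without the Slater condition, they still give an exact description with one additional linear matrix equation, provided the regressor has full row rank and some parameter is consistent with the data.

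## REFERENCES

[1] F. Brändle and F. Allgöwer, "A system parameterization for direct data-driven estimator synthesis," *IEEE Control Systems Letters*, vol. 9, 2025. arXiv:2410.10681.

[2] C. De Persis and P. Tesi, "Formulas for data-driven control: Stabilization, optimality, and robustness," *IEEE Trans. Automatic Control*, vol. 65, no. 3, pp. 909–924, 2020.

[3] J. Berberich, A. Koch, C. W. Scherer, and F. Allgöwer, "Robust data-driven state-feedback design," in *Proc. American Control Conference*, 2020, pp. 1532–1538.

[4] H. J. van Waarde, M. K. Camlibel, and M. Mesbahi, "From noisy data to feedback controllers: Nonconservative design via a matrix S-lemma," *IEEE Trans. Automatic Control*, vol. 67, no. 1, pp. 162–175, 2022.

[5] H. J. van Waarde, M. K. Camlibel, J. Eising, and H. L. Trentelman, "Quadratic matrix inequalities with applications to data-based control," *SIAM J. Control and Optimization*, vol. 61, 2023. arXiv:2203.12959.

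[6] F. Brändle and F. Allgöwer, "Data-driven estimator synthesis with instantaneous noise," arXiv:2504.08299, 2025.

[7] F. Brändle and F. Allgöwer, "A system parametrization for direct data-driven analysis and control with error-in-variables," arXiv:2411.06787, 2024.

[8] M. G. Krein, "The theory of self-adjoint extensions of semi-bounded Hermitian transformations and its applications. I," *Mat. Sbornik*, vol. 20, pp. 431–495, 1947.

[9] W. N. Anderson, Jr. and G. E. Trapp, "Shorted operators. II," *SIAM J. Applied Mathematics*, vol. 28, pp. 60–71, 1975.

[10] P. Massey and D. Stojanoff, "Generalized Schur complements and P-complementable operators," *Linear Algebra and its Applications*, vol. 393, 2004.

[11] M. Contino, A. Maestripieri, and S. Marcantognini, "Schur complements of selfadjoint Krein space operators," arXiv:1809.01695, 2018.

[12] G. Corach, A. Maestripieri, and D. Stojanoff, "Generalized orthogonal projections and shorted operators," in *Margarita Mathematica*, L. Español and J. L. Varona, Eds. Logroño: Universidad de La Rioja, 2001.

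[13] A. Albert, "Conditions for positive and nonnegative definiteness in terms of pseudoinverses," *SIAM J. Applied Mathematics*, vol. 17, pp. 434–440, 1969.
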